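# Pure Cellular Tree Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest local stopping rule for a classification tree is to stop when all labels in the cell agree. A tree grown in this way fits the noise, and is generally held to be inconsistent. Can the splitting rule alone repair this, if no leaf may be empty and every cell sees only its own data? We show that it can. In every dimension $d\ge2$, a deterministic cellular rule with hyperplane splits is consistent for all distributions that give no mass to hyperplanes. In every dimension $d\ge10$, a rule with axis-parallel splits is consistent for all densities, provided that the class probabilities differ by more than a threshold $h_d<1$, which is exponentially small in $d$. On the other hand, no splitting rule works when $d=1$, and no axis-parallel rule with the usual midpoint thresholds works in any dimension.

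*Index Terms* — Classification, tree classifiers, cellular computation, interpolation, Bayes risk consistency, random partitions.

*2020 Mathematics Subject Classification*: 62G05, 62G20, 62H30, 60D05.

## 1 Introduction

### 1.1 The problem

In the cellular model of Biau and Devroye (2013), each node of a classification tree receives a batch of data and makes two decisions: ① whether to stop and, if not, ② where to cut. The node knows neither its depth nor the size of the original sample. Both consistent classifiers of that paper cut at medians, and owe their consistency to a careful choice of ①. The most obvious choice is to stop when all labels agree, as in ID3 (Quinlan, 1986). Biau and Devroye note that it is cellular, but set it aside as leading to inconsistent rules. We keep this stopping rule, and ask whether consistency can come from ② instead.

Let $(\mathbf X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, let $\mu$ be the law of $\mathbf X$, and set $\eta(\mathbf x)=\mathbb P\{Y=1\mid \mathbf X=\mathbf x\}$. The error $L(g)=\mathbb P\{g(\mathbf X)\ne Y\}$ is minimized by $g^\star=\mathbf 1_{[\eta>1/2]}$. With $L^\star=L(g^\star)$, one has
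$$L(g)-L^\star=\int|2\eta-1|\,\mathbf 1_{[g\ne g^\star]}\,\mathrm d\mu. \tag{1.1}$$
A classifier $g_n$ built from $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$ is consistent if $\mathbb EL(g_n)\to L^\star$.

Call a tree *pure* if it is grown until its cells are homogeneous, without ever creating an empty cell. Every leaf then predicts the label of all the observations it contains. Our results are as follows.

1. For $d\ge2$, there is a pure cellular tree with hyperplane splits that is consistent whenever $\mu$ vanishes on hyperplanes. Nothing is assumed about $\eta$ (Theorem 3.1).
2. For $d\ge10$, there is a pure cellular tree with axis-parallel splits that is consistent whenever $\mu$ has a density and $|2\eta-1|>h_d$. Without the condition on $\eta$, its asymptotic excess risk is at most $h_d\le Ce^{-cd}$ (Theorem 4.1).
3. Pure trees can fail for every choice of splits. This happens when $d=1$ (Proposition 2.1), and in every dimension when the splits are axis-parallel with thresholds at midpoints (Theorem 2.1).

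Thus the usual verdict is correct for the usual trees, whatever impurity criterion they use. But it depends on where the threshold is put between two consecutive observations.

### 1.2 Interpolation and gerrymandering

Consistent rules that interpolate noisy data go back to the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998); see also Belkin, Hsu and Mitra (2018). Among partitioning methods, two mechanisms are known.

The first is averaging. Wang and Scott (2022) and Arnould, Boyer and Scornet (2023) prove consistency for interpolating *ensembles* of partitions or trees.

The second is to change a consistent rule on a tiny box around each misclassified observation. Examples are the spiked classifiers of Wyner, Olson, Bleich and Mease (2017) and the inflated histograms of Mücke and Steinwart (2019). A tree that carves out such boxes has, in general, leaves without data, and the labels of these leaves must be supplied from outside. This makes a real difference. Spikes work when $d=1$, and Wyner et al. obtain them from midpoint thresholds when $d\ge2$. Pure trees can do neither. We know of no earlier consistency theorem for a single pure tree with noisy labels.

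Our mechanism is gerrymandering. If one label has the majority in a cell, we try to run the cuts through the minority points in such a way that every piece retains a majority point. That a majority can be preserved in all districts of a convex partition follows from generalizations of the ham sandwich theorem (Bespamyatnikh, Kirkpatrick and Snoeyink, 2000; Soberón, 2017). Musin (2026) uses class-balanced cuts in trees for a different purpose, with a neural network in each leaf.

Two difficulties remain. First, a cell must find out that an ancestor has begun to gerrymander, although cells exchange no messages. Second, suitable axis-parallel cuts need not exist, so we must prove that they do for random data. The latter problem resembles the dyadic tiling problem of Angel, Holroyd, Kozma, Wästlund and Winkler (2014). Their tiles are available independently of one another, whereas our cells are dependent through the observations they share, and the proof is different.

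Section 2 gives the model and the negative results. The two classifiers are described in Sections 3 and 4, and analyzed in Sections 5 and 6.

## 2 Pure tree classifiers

### 2.1 A mathematical model

Let $D$ be a finite set of labeled points. We write $N(D)$ for its size, $N_y(D)$ for the number of labels equal to $y$, and
$$S(D)=|N_1(D)-N_0(D)|$$
for its *surplus*. The same notation applies to a region, through the data it contains. A *box* is a product of $d$ intervals.

A *split* of $D$ is a hyperplane that contains at most one point of $D$ and leaves at least one point of $D$ on each open side. The two sides are the child cells. A point on the hyperplane is called the *pivot*. As in Biau and Devroye (2013), it is not passed to the children. The part of the hyperplane inside the cell receives the label of the pivot, or $0$ if there is no pivot.

A *pure tree* is obtained by recursive splitting with the following stopping rule:

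> ① Stop if and only if all labels in the cell are equal.

Each leaf predicts its common label. A pure tree is finite, and satisfies $g_n(\mathbf X_i)=Y_i$ for all $i$. It is *cellular* if the split is a function of the data in the cell only. In Sections 3–6 we disregard tied coordinates and similar degeneracies, which have probability zero there.

**Remark 2.1.** Pivots are not essential. Replace each cut through a pivot by two parallel cuts, less than $n^{-2}$ apart, that enclose the pivot and no other observation, and omit any cut of a homogeneous cell. In the resulting binary tree every observation reaches a leaf, and all leaves are nonempty and homogeneous. The slabs have total volume $\mathrm O(1/n)$ in any fixed ball. Hence, if $\mu$ has a density, the risk statements of Theorems 3.1 and 4.1 also hold for this conventional tree, which does, however, use $n$.

### 2.2 When are pure trees inconsistent?

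In this subsection $Y$ is independent of $\mathbf X$, with $\mathbb P\{Y=0\}=q\in(0,1/2)$. By (1.1),
$$L(g_n)-L^\star=(1-2q)\,\mu\{g_n=0\}.$$

**Proposition 2.1.** *If $\mathbf X$ is uniform on a line segment of $\mathbb R^d$, then every pure tree classifier satisfies*
$$\mathbb EL(g_n)-L^\star\ge(1-2q)\,q^2\,\frac{n-1}{n+1}.$$

**Proof of Proposition 2.1.** Each cut meets the segment in one point, and each leaf meets it in an interval containing an observation. A leaf that meets the gap between two consecutive observations therefore contains one of them. If both have label $0$, then $g_n=0$ almost everywhere on the gap. There are $n-1$ gaps, each of expected measure $1/(n+1)$. ∎

A *midpoint tree* is a pure tree whose splits are axis-parallel and lie halfway between two consecutive data values in the cell. This is the convention of CART (Breiman, Friedman, Olshen and Stone, 1984). The next result covers all midpoint trees simultaneously, including those chosen with knowledge of the distribution.

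**Theorem 2.1.** *Let $\mathbf X$ be uniform on $[0,1]^d$. With probability tending to $1$, every midpoint tree satisfies*
$$L(g_n)-L^\star\ge(1-2q)\,2^{-d}(30d)^{-4/q}.$$

**Proof of Theorem 2.1.** A *scheme* is an ordered binary tree with a coordinate at each internal node, and a label and a positive size at each leaf, the sizes summing to $n$. The number of schemes is at most
$$\sum_{m=1}^n4^{m-1}d^{m-1}2^m\binom{n-1}{m-1}\le(9d)^n.$$
Together with the $\mathbf X_i$'s, a scheme determines a partition with midpoint thresholds. Fix a scheme. Let $R$ be the total size and $V$ the total volume of its leaves labeled $0$. We may assume $0<R<n$.

Move each threshold down to the data value just below it, keeping that point in the lower child. The data are divided as before. The upper end of a side of a leaf does not increase. Its lower end decreases by at most half of a gap, and the side already contains the other half, because the leaf is nonempty. So the new volume $V'$ satisfies $V'\le2^dV$.

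Grow the modified tree from the root. At each node, reveal the threshold, the index of the point attaining it, and the indices sent to each side. Given what has been revealed, the values of any one coordinate in a cell are independent and uniform on the corresponding side, except that one of them may be known to equal the upper end of that side. This property is preserved because such a point goes to the upper child at every later cut in that coordinate.

Suppose that the node $v$ sends $i_v$ points to its lower child and $j_v$ to its upper child. The relative position $U_v$ of its threshold is then conditionally $\mathrm{Beta}(i_v,j_v+1)$ or $\mathrm{Beta}(i_v,j_v)$. Let $\mathbb Q$ be the law under which the $U_v$'s are independent and $\mathrm{Beta}(i_v,j_v)$. The density of the true law with respect to $\mathbb Q$ is at most
$$\prod_v\max\Big(1,\ (1-U_v)\frac{i_v+j_v}{j_v}\Big).$$
Under $\mathbb Q$, the second argument of the maximum has second moment at most $(j_v+1)/j_v\le2$. So the product has second moment at most $3^n$.

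Under $\mathbb Q$, the leaf volumes are Dirichlet, with the leaf sizes as parameters. Thus $V'$ is $\mathrm{Beta}(R,n-R)$, and
$$\mathbb Q\{V'\le t\}=\mathbb P\{\mathrm{Bin}(n-1,t)\ge R\}\le2^nt^R.$$
By the Cauchy–Schwarz inequality, $\mathbb P\{V'\le t\}\le(6^nt^R)^{1/2}$. Take $t=(30d)^{-4/q}$. The probability that $V'\le t$ for some scheme with $R\ge qn/2$ is at most $(9\sqrt6/30)^n$, which tends to $0$. Finally, in a midpoint tree $R$ is the number of labels $0$ in the sample, and this exceeds $qn/2$ with probability tending to $1$. ∎

## 3 A pure cellular classifier with hyperplane splits

Let $d\ge2$. The first lemma is an instance of the rotating line argument of discrete geometry.

**Lemma 3.1.** *Let $D$ have strict majority $y$.*

*(i) If $S(D)=a+b$ with integers $a,b\ge1$, there is a split whose children have majority $y$ and surpluses $a$ and $b$.*

*(ii) If $S(D)=1$ and $D$ is not homogeneous, there is a split whose children both have majority $y$ and surplus $1$.*

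**Proof of Lemma 3.1.** Give weight $+1$ to the points labeled $y$ and $-1$ to the others.

For (i), order the points by their first coordinate. Cut halfway between the first point at which the partial sum equals $a$ and the next point.

For (ii), project on the first two coordinates, where no three points are collinear. Let $\mathbf z$ be the leftmost minority point. The other points have total weight $2$. Turn a directed line about $\mathbf z$ through the angle $\pi$, starting from the vertical. The weight on its left passes from some integer $w$ to $2-w$ by steps of $\pm1$, so it equals $1$ on some open interval of angles. Use the middle of the first such interval. ∎

**Remark 3.1.** Suppose that $\mu$ vanishes on hyperplanes. By Lemma 3.1, any tree classifier with strict majorities in its leaves can be turned into a pure tree that makes the same predictions $\mu$-almost everywhere. So, outside the cellular model, purity costs nothing in risk.

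A cellular rule must also decide when to start using Lemma 3.1, and must make its descendants continue. We need three ingredients.

**Median splits.** If $N(D)=N\ge3$, the *median split* cuts coordinate number $1+(\lfloor\log_2(N+1)\rfloor\bmod d)$ at the point of rank $\lfloor(N+1)/2\rfloor$. The size of the cell thus serves as a clock for rotating through the coordinates. If $N=2$, we cut the first coordinate halfway between the two points.

**Fairness.** Set
$$e_y(D)=\max_{Q\text{ a box}}\big(N_{1-y}(D\cap Q)-N_y(D\cap Q)\big).$$
We say that $D$ is *$y$-fair* if $e_y(D)\le2d\,N(D)^{3/4}$. It is *fair* if it has a strict majority $y$ and is $y$-fair. In a fair cell, no box significantly contradicts the majority. Fairness will be the signal to start. It cannot be the signal to continue, because it is not inherited.

**The message.** Let $\mathcal M$ be the set of positive integers whose binary ones are all in even positions or all in odd positions. This thin additive basis comes from the sequence of Moser (1962) and de Bruijn (1964). Note that $1\in\mathcal M$.

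**Lemma 3.2.** *(i) Every integer $s\ge2$ is the sum of two elements of $\mathcal M$.*

*(ii) If $Z$ is binomial $(N,p)$ with variance $v\ge1$, then $\mathbb P\{|2Z-N|\in\mathcal M\}\le Cv^{-1/4}$ for an absolute constant $C$.*

**Proof of Lemma 3.2.** If $s\notin\mathcal M$, separate its even and odd binary digits. If $s$ is a power of two, halve it. Otherwise, separate its leading digit from the others. This proves (i).

For (ii), choose $j\ge1$ with $\sqrt v\le4^j\le4\sqrt v$, and divide the integers into the blocks $[a4^j,(a+1)4^j)$. Each block contains at most $2^{j+1}$ elements of $\mathcal M$. The law of $2Z-N$ is unimodal on a lattice of span $2$, and its atoms are $\mathrm O(v^{-1/2})$. Except in three blocks around the mode, the largest atom in a block is at most $2\cdot4^{-j}$ times the probability of the adjacent block nearer to the mode. The sum over all blocks of the largest atom is therefore $\mathrm O(v^{-1/2})$. Multiply by $2^{j+1}$, and argue likewise for $N-2Z$. ∎

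The splitting rule is the following.

> ② If $S(D)=1$, use Lemma 3.1(ii).
>
> If $S(D)\ge2$, and either $D$ is fair or $S(D)\in\mathcal M$, write $S(D)=a+b$ with $a,b\in\mathcal M$ and $a$ minimal, and use Lemma 3.1(i).
>
> In all other cases, use the median split.

Call a cell *committed* if it is fair or if its surplus belongs to $\mathcal M$. The children of a committed cell are committed and have the same majority. Hence all leaves below it carry its majority label. In effect, the parent writes its instruction into the surplus of each child. By Lemma 3.2(ii), a large noisy cell rarely receives this instruction by accident.

**Theorem 3.1.** *Let $d\ge2$, and let $g_n$ be the pure cellular tree classifier defined above. If $\mu$ vanishes on hyperplanes, then*
$$\lim_{n\to\infty}\mathbb EL(g_n)=L^\star.$$

## 4 A pure cellular classifier with axis-parallel splits

Lemma 3.1(ii) fails for axis-parallel splits: take three points, with the minority point smallest in every coordinate. The cell must therefore look ahead.

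We define readiness by induction on the size. A nonempty set $D$ is *$y$-ready* if

- all its labels equal $y$, or
- it is $y$-fair and has an axis-parallel split whose two children are $y$-ready.

It is *ready* if it is $y$-ready for some $y$. A split removes at most one point, so by induction a $y$-ready set has strict majority $y$. In particular, $y$ is unique and ready sets are fair.

Only finitely many splits need to be examined, namely those at data values and at midpoints. We order them by coordinate, and then by threshold.

> ② If $D$ is $y$-ready, use the first split whose children are both $y$-ready. If $D$ is not ready, use the median split.

For this classifier, *committed* means ready. Again, all leaves below a committed cell carry its majority label.

**Theorem 4.1.** *There are absolute constants $h_\star\in(0,1)$ and $C$ such that the following holds, with*
$$h_d=\min\big(h_\star,\ C\,(2/3)^{d/448}\big).$$
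*Let $d\ge10$, and let $g_n$ be the pure cellular tree classifier defined above. If $\mu$ has a density, then*
$$\limsup_{n\to\infty}\mathbb EL(g_n)-L^\star\le\mathbb E\Big[|2\eta(\mathbf X)-1|\,\mathbf 1_{[|2\eta(\mathbf X)-1|\le h_d]}\Big]\le h_d.$$
*In particular, $g_n$ is consistent if $\mathbb P\{0<|2\eta(\mathbf X)-1|\le h_d\}=0$.*

For example, let the label be an arbitrary measurable function of $\mathbf X$, flipped with probability at most $q<1/2$. Then $g_n$ is consistent in every fixed dimension larger than a constant times $\log(2/(1-2q))$. All coordinates may be relevant, and they may be dependent.

**Remark 4.1.** The density assumption cannot be weakened to the assumption of Theorem 3.1. If $\mathbf X=(T,T^2,\dots,T^d)$ with $T$ uniform on $[0,1]$, then $\mu$ vanishes on hyperplanes, but the proof of Proposition 2.1 applies to every axis-parallel pure tree.

Readiness can be decided by dynamic programming over the at most $N^{2d}$ nonempty subsets of $D$ cut out by boxes. This takes polynomial time for fixed $d$, but we do not propose it as a practical method, and we have not optimized the constants. Two questions are left open: whether $h_d$ can be replaced by $0$, and what happens for $2\le d\le9$.

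## 5 Proofs of Theorems 3.1 and 4.1

### 5.1 Notation and preliminary results

In this subsection we only use that $\mu$ vanishes on hyperplanes.

Consider the tree made of median splits only. Along every path, both classifiers follow this tree until the first committed cell. Let $\mathcal P_k$ be its partition at level $k$, and let $A_k(\mathbf x)$ be the cell of $\mathcal P_k$ containing $\mathbf x$.

A median split divides $N+1$ into $\lfloor(N+1)/2\rfloor$ and $\lceil(N+1)/2\rceil$. Fix an integer $K\ge3$ and, for $n\ge K$, define the level $\ell$ by
$$K+1\le(n+1)/2^\ell<2(K+1).$$
Then $2^\ell\le n/K$, and
$$K\le N(A)\le2K+1\quad(A\in\mathcal P_\ell),\qquad N(A)\ge K2^{\ell-k}\quad(A\in\mathcal P_k,\ k\le\ell). \tag{5.1}$$
We shall let $n\to\infty$ first, and then $K\to\infty$.

The first fact is the standard description of median trees by order statistics; see the proofs of Propositions 6.1 and 6.2 of Biau and Devroye (2013).

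**Fact 5.1.** *Let $A$ be the cell at a fixed node of level $k\le\ell$. Its size $N(A)$ is deterministic. Given the pivots above level $k$, its data are i.i.d. with the law of $(\mathbf X,Y)$ given $\mathbf X\in A$. Moreover, $\mu(A)$ is $\mathrm{Beta}(N(A)+1,n-N(A))$, and*
$$\mathbb E\Big|\mu(A)-\frac{N(A)}n\Big|\le\frac{\sqrt{N(A)+2}}{n+1}.$$

The second fact follows by counting bounding boxes and from Hoeffding's inequality.

**Fact 5.2.** *Boxes cut at most $N^{2d}$ nonempty subsets out of $N$ fixed points. Suppose that the labels are independent, each equal to $y$ with probability at least $1/2$. Then, on a fixed subset of size $m$, one has $\mathbb P\{N_{1-y}-N_y>t\}\le e^{-t^2/(2m)}$ for all $t>0$.*

Write $\eta_A=\mathbb P\{Y=1\mid\mathbf X\in A\}$. For a bounded cell $A$, let $\tau(A)$ be the total variation distance between the law of $(\mathbf X,Y)$ given $\mathbf X\in A$ and the product of the uniform law on $A$ with the Bernoulli$(\eta_A)$ law. Put $\tau(A)=1$ if $A$ is unbounded.

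**Proposition 5.1.** *For fixed $K$, as $n\to\infty$:*

*(i) $\operatorname{diam}A_\ell(\mathbf X)\to0$ in probability;*

*(ii) $\mathbb E|\eta(\mathbf X)-\eta_{A_\ell(\mathbf X)}|\to0$;*

*(iii) if $\mu$ has a density, then $\mathbb E\,\tau(A_\ell(\mathbf X))\to0$.*

**Proof of Proposition 5.1.** Along a path, $\lfloor\log_2(N+1)\rfloor$ decreases by one at each step, with at most one exception, after which $N+1$ is a power of two. So each coordinate is cut at least $\lfloor(\ell-1)/d\rfloor$ times.

Let $F_j$ be the distribution function of the $j$-th coordinate. For a cell with $j$-th side $(a,b)$, put $\xi=F_j(b)-F_j(a)$. A cut in coordinate $j$ divides $\xi$ between the children. It divides the $\mu$-measure in proportions $Z$ and $1-Z$, where $Z$ is conditionally $\mathrm{Beta}(r,r)$ or $\mathrm{Beta}(r,r+1)$ with $r\ge2$. In both cases $\mathbb E(Z-1/2)^2=1/(8r+4)$, whence $\mathbb E\max(Z,1-Z)\le3/4$. Such a cut therefore reduces the expected contribution of the cell to $\sum_A\xi(A)\mu(A)$ by a factor of at least $4/3$. Other cuts leave it unchanged. It follows that
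$$\mathbb E\,\xi(A_\ell(\mathbf X))\le(3/4)^{\lfloor(\ell-1)/d\rfloor}\to0.$$
For $\mu$-almost all $\mathbf x$ and all $t>0$, one has $F_j(x_j-t)<F_j(x_j)<F_j(x_j+t)$. This gives (i).

If $\eta$ is uniformly continuous, (ii) follows from (i). The general case follows by approximation, since averaging over cells is a contraction of $L^1(\mu)$.

For (iii), let $f$ be the density, and set $f_1=f\eta$ and $f_0=f(1-\eta)$. Denote by $f_{y,A}$ the Lebesgue average of $f_y$ on a bounded cell $A$. Then
$$\mu(A)\tau(A)=\frac12\sum_y\int_A|f_y-f_{y,A}|\,\mathrm d\mathbf x.$$
Approximate each $f_y$ within $\varepsilon$ in $L^1(\mathrm d\mathbf x)$ by a continuous function with compact support. For $t$ small enough, the sum of the right-hand side over any family of disjoint cells of diameter at most $t$ is then at most $3\varepsilon$. Now apply (i). ∎

Let $\mathcal G$ be the collection of cells of level at most $\ell$ that are committed, have no committed proper ancestor, and are fair. These cells are disjoint. Let $G$ be their union. On each of them, $g_n$ equals the majority label $\mu$-almost everywhere.

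**Proposition 5.2.** *For both classifiers,*
$$\limsup_{n\to\infty}\mathbb EL(g_n)-L^\star\le\limsup_{K\to\infty}\,\limsup_{n\to\infty}\ \mathbb E\big[|2\eta(\mathbf X)-1|\,\mathbf 1_{[\mathbf X\notin G]}\big].$$

**Proof of Proposition 5.2.** We must bound the contribution of $G$ to (1.1). Fix $\varepsilon>0$. Choose a partition of $\mathbb R^d$ into boxes $Q_1,\dots,Q_m$ and a classifier $g$, constant on each $Q_i$, such that $\mu\{g\ne g^\star\}\le\varepsilon$. Set
$$\nu(B)=\int_B(2\eta-1)\,\mathrm d\mu,\qquad\nu_n(B)=\frac{N_1(B)-N_0(B)}n.$$

Let $A\in\mathcal G$ have majority $y$. If $g\ne y$ on $Q_i$, then the error of $g_n$ on $A\cap Q_i$ exceeds that of $g$ by $(1-2y)\nu(A\cap Q_i)$. By fairness,
$$(1-2y)\nu_n(A\cap Q_i)\le2d\,N(A)^{3/4}/n\le2dK^{-1/4}N(A)/n.$$
The contribution of $G$ to (1.1) is thus at most
$$\varepsilon+2dmK^{-1/4}+\sum_{i=1}^m\sum_{A\in\mathcal G}|\nu(A\cap Q_i)-\nu_n(A\cap Q_i)|.$$
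Up to boundaries, each $A\in\mathcal G$ is a union of cells of $\mathcal P_\ell$, and there are fewer than $2^\ell$ pivots above level $\ell$. So the double sum is at most
$$\frac1K+\sum_{i=1}^m\sum_{B\in\mathcal P_\ell}|\nu(B\cap Q_i)-\nu_n(B\cap Q_i)|.$$

Given the pivots, $n\nu_n(B\cap Q_i)$ is a sum of $N(B)$ independent variables in $[-1,1]$, each with mean $\nu(B\cap Q_i)/\mu(B)$. By Fact 5.1,
$$\mathbb E|\nu(B\cap Q_i)-\nu_n(B\cap Q_i)|\le\frac{\sqrt{N(B)}}n+\frac{\sqrt{N(B)+2}}{n+1}\le\frac{3N(B)}{n\sqrt K}.$$
The expected contribution of $G$ is therefore at most $\varepsilon+2dmK^{-1/4}+K^{-1}+3mK^{-1/2}$. Let $K\to\infty$, and then $\varepsilon\to0$. ∎

### 5.2 Proof of Theorem 3.1

By Proposition 5.2, it suffices to bound $\mathbb P\{\mathbf X\notin G\}$. If $A_\ell(\mathbf X)$ is fair, then the path of $\mathbf X$ has a first committed cell at a level at most $\ell$. Hence $\mathbf X\notin G$ implies one of two events:

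(a) $A_\ell(\mathbf X)$ is not fair;

(b) for some $k\le\ell$, the cell $A_k(\mathbf X)$ is not fair and its surplus belongs to $\mathcal M$.

*Event (a).* Condition on $\mathbf X$ and the pivots, and write $A=A_\ell(\mathbf X)$ and $N=N(A)$. Couple the labels in $A$ with i.i.d. Bernoulli$(\eta_A)$ labels that are independent of the positions. The overall probability of a disagreement is at most $(2K+1)\,\mathbb E|\eta(\mathbf X)-\eta_{A_\ell(\mathbf X)}|$, which tends to $0$ by Proposition 5.1(ii).

For the i.i.d. labels, let $y$ be a most probable value. A tie has probability at most $N^{-1/2}$. If the majority is $y$, we apply Fact 5.2 to boxes. If it is $1-y$, then, within the cell and for every box $Q$,
$$N_y(Q)-N_{1-y}(Q)<N_{1-y}(Q^c)-N_y(Q^c),$$
and we apply Fact 5.2 to complements of boxes. So the cell fails to be fair with probability at most
$$N^{-1/2}+2N^{2d}e^{-2d^2\sqrt N}.$$
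Since $N\ge K$, this tends to $0$ as $K\to\infty$.

*Event (b).* Condition on $\mathbf X$ and the pivots above level $k$. The number of labels $1$ in $A_k(\mathbf X)$ is then binomial $(N,p)$ for some $N$ and $p$. Let $v=Np(1-p)$.

If $v\ge\sqrt N$, the surplus belongs to $\mathcal M$ with probability $\mathrm O(N^{-1/8})$, by Lemma 3.2(ii).

If $v<\sqrt N$, the expected size of the minority is at most $2\sqrt N$. A cell with a strict majority that is not fair has more than $2dN^{3/4}$ minority points. By Markov's inequality, this has probability at most $N^{-1/4}$.

Summing over $k\le\ell$ and using (5.1), we find that (b) has probability $\mathrm O(K^{-1/8})$, uniformly in $n$. ∎

### 5.3 Proof of Theorem 4.1

Let $\pi_N(p)$ be the probability that $N$ independent uniform points of $[0,1]^d$, with independent Bernoulli$(p)$ labels, are not ready. Readiness depends only on the labels and the coordinatewise ranks, so the cube may be replaced by any bounded box.

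Condition on $\mathbf X$ and the pivots, and write $A=A_\ell(\mathbf X)$. By Fact 5.1 and (5.1), the data in $A$ are within total variation distance
$$(2K+1)\big(\tau(A)+|\eta_A-\eta(\mathbf X)|\big)$$
of $N(A)$ uniform points with independent Bernoulli$(\eta(\mathbf X))$ labels. The expectation of this bound tends to $0$, by Proposition 5.1.

If $A$ is ready, then $\mathbf X\in G$, because all committed cells are now fair. Therefore
$$\limsup_{n\to\infty}\mathbb E\big[|2\eta(\mathbf X)-1|\,\mathbf 1_{[\mathbf X\notin G]}\big]\le\mathbb E\Big[|2\eta(\mathbf X)-1|\sup_{N\ge K}\pi_N(\eta(\mathbf X))\Big].$$
By Corollary 6.1 below, $\pi_N(p)\to0$ whenever $|2p-1|>h_d$. Dominated convergence and Proposition 5.2 complete the proof. ∎

## 6 Some technical results

It remains to show that a large uniform sample is ready. Throughout this section $d\ge10$, and $C$ denotes absolute constants that may change from line to line. By symmetry we take $p=(1+h)/2$ with $h\in(0,1]$, and "ready" means $1$-ready.

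A *Poisson sample of mean $\lambda$* in a box consists of a Poisson$(\lambda)$ number of independent uniform points, with independent Bernoulli$(p)$ labels. Let $\Phi(\lambda)$ be the probability that it is not ready. The empty set is not ready.

The proof has two stages. For moderate $\lambda$, we cut greedily along each coordinate in turn. This cannot suffice as $\lambda\to\infty$, since the coordinates run out. We then show that a polynomial bound on $\Phi$, once established on a long enough initial range, propagates to all scales.

### 6.1 Samples of moderate size

**Lemma 6.1.** *Take a uniformly random word with $R$ letters $-1$ and $R+1$ letters $+1$. Delete every letter that takes the partial sum from $1$ to $0$. Each of the remaining blocks has sum $1$. If they contain $R_0,R_1,\dots$ letters $-1$, then*
$$\mathbb E\sum_iR_i(R_i+2)\le\frac23\,R(R+2).$$

**Proof of Lemma 6.1.** The first assertion is immediate. There are $t_R=\binom{2R+1}R$ words. With $B=(1-4x)^{-1/2}$, their generating function is
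$$T(x)=\sum_Rt_Rx^R=\frac{B-1}{2x}.$$
Let $I(x)$ be the generating function of the words from which nothing is deleted. The decomposition into blocks is bijective, so $T=I/(1-xI)$. Hence
$$\frac1{1-xI}=1+xT=\frac{B+1}2,\qquad I=\frac{B-1}{x(B+1)}.$$
Thus $I$ is the square of the Catalan generating function, and its coefficient of $x^R$ is $2t_R/(R+2)$.

Weighting a block by $R(R+2)$ therefore gives the series $2xT'=2B^3-(B-1)/x$. The sum of $\sum_iR_i(R_i+2)$ over all words has generating function
$$\frac{2xT'}{(1-xI)^2}=\frac{B^5-B^3}2+B^4-B^2,$$
where we used $B^2-1=4xB^2$. Its coefficient of $x^R$ is
$$R(R+1)\,t_R\Big(\frac13+c_R\Big),\qquad\text{where }c_R=\frac{4^R}{(R+1)t_R}=\prod_{i=1}^R\frac{2i}{2i+1}.$$
The claim is equivalent to $c_R\le(R+3)/(3(R+1))$. This holds for $R=0$, and follows by induction from the inequality $2(R+1)(R+2)\le(2R+1)(R+3)$, valid for $R\ge1$. ∎

**Lemma 6.2.** *For all $\lambda>0$,*
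$$\Phi(\lambda)\le e^{-\lambda}+\frac{1-h}2\,\lambda\qquad\text{and}\qquad\Phi(\lambda)\le e^{-\lambda h^2/2}+(\lambda^2+\lambda)(2/3)^d.$$

**Proof of Lemma 6.2.** A nonempty sample without a label $0$ is ready, which gives the first bound.

For the second, Chernoff's bound gives
$$\mathbb P\{N_1\le N_0\}\le e^{-\lambda(1-\sqrt{1-h^2})}\le e^{-\lambda h^2/2}.$$
Condition on the labels, with $N_1>N_0=R$. Retain the points labeled $0$ and the first $R+1$ points labeled $1$, with weights $-1$ and $+1$ respectively.

For $j=1,\dots,d$ in turn, order the retained points of each current cell by coordinate $j$, and cut through the points that Lemma 6.1 deletes. Coordinate $j$ has not been examined before, so each of these orders is uniform. After $d$ rounds, the expectation of $\sum_iR_i(R_i+2)$, summed over all cells, is at most $(2/3)^dR(R+2)$. The sum is at least $3$ if some label $0$ remains. Thus, except with probability at most $N^2(2/3)^d/3$, we obtain a tree whose leaves are nonempty and contain only labels $1$. Restoring the other points preserves this property.

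The sample is then ready as soon as all cells of this tree are $1$-fair. For that, it suffices that every box $Q$ satisfies
$$N_0(Q)-N_1(Q)\le2d\,N(Q)^{3/4}.$$
A violation requires $\sqrt{N(Q)}>4d^2$. By Fact 5.2, given the positions, its probability is at most $\min(1,N^{2d}e^{-8d^4})\le N^2e^{-8d^3}$. We conclude using $\mathbb EN^2=\lambda^2+\lambda$ and $e^{-8d^3}\le(2/3)^{d+1}$. ∎

### 6.2 Propagation to all scales

Call $D$ *$s$-fragile* if $e_1(D)+s>2d\,N(D)^{3/4}$. If $D$ is not $s$-fragile, then it is $1$-fair, and it remains so after the addition of at most $s$ arbitrary labeled points.

**Lemma 6.3.** *A Poisson sample of mean $u$ is $s$-fragile with probability at most $C(1+s)^8\min(1,u^{-6})$.*

**Proof of Lemma 6.3.** We have $\mathbb P\{N<u/2\}\le e^{-u/8}$. Given $N\ge u/2$, Fact 5.2 and the inequality $\log N\le\sqrt N$ yield
$$\mathbb P\{e_1>dN^{3/4}\mid N\}\le e^{-(d^2/2-2d)\sqrt N}\le e^{-\sqrt u}.$$
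Outside these two events, fragility forces $s>dN^{3/4}\ge u^{3/4}$. The required probability is thus at most $e^{-u/8}+e^{-\sqrt u}+s^8u^{-6}$. ∎

The next proposition is a finite-size criterion, in the manner of renormalization arguments in percolation. We try five ways of slicing the cube. Slabs in different directions share observations, so their failures are dependent. We remove this dependence by using the shared observations as pivots.

**Proposition 6.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $\Lambda\ge1$. If*
$$\Phi(\lambda)\le(\Lambda/\lambda)^{7/4} \tag{6.1}$$
*for all $\lambda\le C_0\Lambda^{56}$, then (6.1) holds for all $\lambda>0$.*

**Proof of Proposition 6.1.** It suffices to prove (6.1) for a given $\lambda>C_0\Lambda^{56}$, assuming that it holds for all means up to $\sqrt\lambda$. Put $M=\lceil\sqrt\lambda\rceil$ and $u=\lambda/M$, so that $\sqrt\lambda/2\le u\le\sqrt\lambda\le M$.

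*Slicing.* For each $j\in\{1,\dots,5\}$, divide the unit cube into $M$ equal slabs along coordinate $j$. Suppose that, for some $j$, all slabs are ready and the union of the first $i$ slabs is $1$-fair for every $i$. By induction on $i$, these unions are ready, and so is the cube. By Lemma 6.3, the probability that one of the $5M$ unions is not $1$-fair is at most $CMu^{-6}\le C\lambda^{-5/2}$. Hence
$$\Phi(\lambda)\le C\lambda^{-5/2}+M^5\max_{T_1,\dots,T_5}\mathbb P\{\text{none of }T_1,\dots,T_5\text{ is ready}\}, \tag{6.2}$$
where $T_j$ ranges over the slabs along coordinate $j$.

*Decoupling.* Fix $T_1,\dots,T_5$, and let $O$ be the region covered by at least two of them. Call an observation *shared* if it lies in $O$, and *private* otherwise. The number $\sigma$ of shared points is Poisson with mean at most $10\lambda/M^2\le10$.

The *pattern* records $\sigma$ and, for each shared point, the set of slabs containing it. Let $s_j$ be the number of shared points in $T_j$. The region belonging to exactly a prescribed set of slabs is a product set. Therefore, given the pattern, all coordinates of all shared points are independent. For a shared point in $T_j$, coordinates $j$ and $j+5$ are uniform on the corresponding sides of $T_j$.

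Cut $T_j$ into $s_j+1$ open pieces through its shared points, using either coordinate $j$ for all cuts or coordinate $j+5$ for all cuts. Of these two options, take the one whose smallest piece is larger. Let $W_j$ be the volume of that piece relative to $T_j$, with $W_j=1$ if $s_j=0$. The pieces contain only private points. Let $E_j$ be the event that

- some piece is not ready, or
- for some $i$, the private points in the first $i$ pieces form an $s_j$-fragile set.

If $E_j$ does not occur, then $T_j$ is ready, by the same induction as above, with the shared points as pivots.

Given the pattern, $E_j$ depends only on the private points of $T_j$ and on coordinates $j$ and $j+5$ of the shared points of $T_j$. The regions $T_j\setminus O$ are disjoint. Consequently, $E_1,\dots,E_5$ are conditionally independent given the pattern.

*The probability of $E_j$.* The private points of $T_j$ are independent of the shared points. They have the law of a Poisson sample of mean $u$ in $T_j$, conditioned to have no point in $O$. The conditioning event has probability at least $e^{-4u/M}\ge e^{-4}$.

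Without the conditioning, each piece, and each union of the first $i$ pieces, carries a Poisson sample whose mean lies between $uW_j$ and $u$. The induction hypothesis and Lemma 6.3 therefore give
$$\mathbb P\{E_j\mid\text{shared points}\}\le C(1+s_j)^9\Big(\frac\Lambda{uW_j}\Big)^{7/4}.$$

Each of the $s+1$ spacings of $s\ge1$ uniform points is at most $w$ with probability at most $sw$. The two options for cutting are independent, so
$$\mathbb P\{W_j\le w\mid\text{pattern}\}\le(1+s_j)^4w^2.$$
It follows that $\mathbb E[W_j^{-7/4}\mid\text{pattern}]\le8(1+s_j)^{7/2}$. This is why each slab is given two coordinates: with only one, the expectation would be infinite. We obtain
$$\mathbb P\{E_j\mid\text{pattern}\}\le C(1+\sigma)^{13}(\Lambda/u)^{7/4}.$$

*Conclusion.* By conditional independence, and since $\mathbb E(1+\sigma)^{65}\le C$,
$$\mathbb P\{E_1\cap\dots\cap E_5\}\le C(\Lambda/u)^{35/4}.$$
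Inserting this in (6.2), we find, for an absolute constant $C_1$,
$$\Phi(\lambda)\le C_1\Lambda^{35/4}\lambda^{-15/8}=(\Lambda/\lambda)^{7/4}\cdot C_1\Lambda^7\lambda^{-1/8}.$$
The last factor is at most $1$ if $C_0\ge C_1^8$. ∎

**Corollary 6.1.** *With a suitable choice of the constants $h_\star$ and $C$ in Theorem 4.1, one has $\pi_N(p)\to0$ as $N\to\infty$ whenever $|2p-1|>h_d$.*

**Proof of Corollary 6.1.** We check the hypothesis of Proposition 6.1, writing $\lambda_0=C_0\Lambda^{56}$. Inequality (6.1) is trivial for $\lambda\le\Lambda$. For $\Lambda\le\lambda\le\lambda_0$, it suffices to show that
$$\Phi(\lambda)\le e^{-2\lambda/\Lambda}+\tfrac12\lambda^{-2}, \tag{6.3}$$
because $e^{-2t}\le t^{-7/4}/2$ for $t\ge1$.

First take $\Lambda=2$. The first bound of Lemma 6.2 gives (6.3) if $(1-h)\lambda_0^3\le1$, that is, if
$$h\ge h_\star:=1-(2^{56}C_0)^{-3}.$$

Next take $\Lambda=4/h^2$. The second bound gives (6.3) if $4\lambda_0^4\le(3/2)^d$. Since $\lambda_0^4$ is an absolute constant times $h^{-448}$, this condition has the form $h\ge C(2/3)^{d/448}$.

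So, if $h>h_d$, there is a $\Lambda$ for which (6.1) holds for all $\lambda$. A Poisson variable of mean $N$ equals $N$ with probability at least $1/(e\sqrt N)$. Hence
$$\pi_N(p)\le e\sqrt N\,\Phi(N)\le e\,\Lambda^{7/4}N^{-5/4},$$
which tends to $0$. ∎
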